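# STATE TRACKING IN A MOVING FRAME: A SHORT PROOF THAT ROSE-GDN RECOGNIZES ALL REGULAR LANGUAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotary-state Gated DeltaNet (Rose-GDN) can simulate any $N$-state automaton with $2^{N+1}+1$ layers whose memories take finitely many values. The existing proof imports the Krohn–Rhodes theorem and runs a delayed block simulation of each component. We give a self-contained proof that needs neither. It consists of two changes of coordinates: one layer removes a transposition from every invertible update, and, once none remain, two layers remove a state. Induction gives a network of $(N-1)(N+4)/2$ layers that only swap or overwrite memory cells. A third change of coordinates recovers the companion theorem on abelian and solvable groups.

## 1 INTRODUCTION

A recurrent model tracks an automaton when its memory determines the automaton's state after every input. This is difficult for delta-rule models. A token may act on the states by an arbitrary map, whereas a layer performs one non-expansive update, chosen without looking at its own memory.

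Anonymous (2027) proves that Rose-GDN can nevertheless track every finite automaton. The proof follows Grazzi et al. (2025) and Siems et al. (2025). It first cites the Krohn–Rhodes theorem to obtain a cascade of permutation-reset automata. A layer can perform only one transposition per token, so each component is then simulated with a delay. A clock cuts time into blocks, a buffer stores two blocks of updates, and a further layer executes a factorization of the previous block. Finally, a decoder completes the pending factors and replays the current block.

We spread the transpositions of an update over *layers* instead of over time. If lower layers know permutations $P_{t-1}$ and $P_t$, upper layers can replace the update $f_t$ by

$$f'_t=P_t^{-1}f_tP_{t-1}.$$

Suitable choices of $P_t$ simplify the updates until nothing is left to track, and no layer ever lags behind the input.

This gives the following results:

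- **Regular languages.** Two short lemmas prove the main theorem of Anonymous (2027, Theorem 2), with a smaller depth bound and without the decay gate or rotations.
- **Finite groups.** The same substitution proves Theorem 1 of that paper, with its bounds on depth, width and eigenvalues.

**Organization.** Section 2 fixes the model, and Section 3 sets up the change of frame. Section 4 states the theorems. Section 5 separates what is borrowed from what is new. The complete proofs are in Appendices A and B and invoke no result from the works we cite.

**Notation.** We write $[m]=\{1,\dots,m\}$ and compose maps from right to left. The transposition of $i$ and $j$ is $(i\ j)$, with $(i\ i)=\mathrm{id}$. The standard basis vectors are $\mathbf e_i$, and $e$ is the identity of a group.

## 2 BACKGROUND

### 2.1 ROTARY-STATE GATED DELTANET

A Rose-GDN layer has a memory $\mathbf S_t\in\mathbb R^{d_v\times n}$, with $n$ even, and computes

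$$\mathbf S_t=\alpha_t\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)\mathbf R_t^\top+\beta_t\mathbf v_t\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t. \tag{1}$$

Here $\alpha_t\in[0,1]$, $\beta_t\in[0,2]$, $\|\mathbf k_t\|_2=1$, and $\mathbf R_t$ is block diagonal with $2\times2$ rotation blocks. The family $\mathcal F_n(\Omega)$ consists of the matrices $(\mathbf I-\beta\mathbf k\mathbf k^\top)\mathbf R^\top$ with $1-\beta\in\Omega$.

We adopt the conventions of Anonymous (2027, Appendices D and E). Arithmetic is exact, initial memories are fixed, each layer has one head, and there are no extra tokens. The parameters of a layer are fixed functions of the current token and the current outputs of lower layers. We require that **each layer reach only finitely many memories** over all inputs, so these functions are finite tables.

### 2.2 STATE TRACKING

A *system* $(Y,\mathcal M,y_0)$ consists of a finite set $Y$, a set $\mathcal M$ of maps $Y\to Y$, and an initial state $y_0\in Y$. Tokens $f_1,f_2,\ldots\in\mathcal M$ produce states $y_t=f_t(y_{t-1})$. A network *tracks* the system if one fixed function of its outputs at time $t$ equals $y_t$, for every input and every $t\ge0$.

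An automaton with transition function $\delta$ is a system once the letter $x$ is read as the map $\delta(\cdot,x)$. Tracking a group $G$ means tracking its action on itself by left multiplication, starting at $e$. The states are then the products $g_t=x_t\cdots x_1$.

## 3 MOVING FRAMES

### 3.1 ELEMENTARY UPDATES

We always take $d_v=1$ and $\alpha_t=1$, so a memory is a row of *cells*. Substitution in equation 1 gives four operations.

| Operation | $\beta$ | $\mathbf k$ | $\mathbf v$ | $\mathbf R$ |
|---|---|---|---|---|
| *Hold* every cell | $0$ | $\mathbf e_1$ | $0$ | $\mathbf I$ |
| *Overwrite* cell $i$ with $a$ | $1$ | $\mathbf e_i$ | $a$ | $\mathbf I$ |
| *Swap* cells $i\ne j$ | $2$ | $(\mathbf e_i-\mathbf e_j)/\sqrt2$ | $0$ | $\mathbf I$ |
| *Rotate* each pair $j$ of cells by $\theta_j$ | $0$ | $\mathbf e_1$ | $0$ | angles $\theta_j$ |

Unused cells may be appended to make a width even or to equalize widths.

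Each layer uses a constant query $\mathbf q$ that is orthogonal to no difference of two distinct reachable memories. Such a query exists because finitely many hyperplanes do not cover $\mathbb R^n$. The output then determines the memory, so upper layers and the decoder may read memories directly.

### 3.2 CHANGE OF FRAME

**Definition 1 (Frame).** *A network reading the tokens of $(Y,\mathcal M,y_0)$ carries the frame $P_0,P_1,\ldots$ of permutations of $Y$ if*

1. *for $t\ge0$, $P_t$ is a fixed function of the memories at time $t$;*
2. *for $t\ge1$, $P_{t-1}$ is a fixed function of the memories at time $t$ and the token $f_t$.*

**Lemma 1 (Change of frame).** *Suppose $K$ layers carry a frame for $(Y,\mathcal M,y_0)$, and put*

$$f'_t=P_t^{-1}f_tP_{t-1}. \tag{2}$$

*Let $(Y',\mathcal M',y'_0)$ be a system with $Y'\subseteq Y$ and $y'_0=P_0^{-1}(y_0)$, such that $f'_t$ always restricts to a map in $\mathcal M'$. If $L$ layers track $(Y',\mathcal M',y'_0)$, then $K+L$ layers track $(Y,\mathcal M,y_0)$.*

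*Proof.* The current token and the $K$ current memories determine $f'_t$. Place the $L$ layers on top and give them the restriction of $f'_t$ as their token. They still reach only finitely many memories. The states $y'_t=P_t^{-1}(y_t)$ satisfy $y'_t=f'_t(y'_{t-1})$, so the upper layers determine $y'_t$. The decoder returns $y_t=P_t(y'_t)$. ∎

## 4 STATE-TRACKING CAPABILITIES

Both theorems follow from Lemma 1 and the three frames in Table 1.

**Table 1:** The three changes of frame.

| Frame $P_t$ | Layers | What decreases by one |
|---|---|---|
| Representative of $g_t$ modulo $[G,G]$ | 1 | Derived length |
| Running product of one transposition from each update | 1 | Transpositions per invertible update |
| Exchange of the last state with an unoccupied state | 2 | Number of states |

### 4.1 FINITE GROUP TRACKING

**Theorem 1 (Finite group tracking).**

1. *One Rose-GDN layer of width $n\le2r+2$, with transitions in $\mathcal F_n((-1,1])$, tracks $\prod_{j=1}^r\mathbb Z_{m_j}$.*
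2. *At most $d$ layers, with transitions in $\mathcal F_n((-1,1])$ for a suitable $n$, track a finite solvable group of derived length $d$.*

A rotating pair of cells counts modulo $m_j$. For a solvable group, one such layer tracks $G/[G,G]$, and changing frame leaves updates in $[G,G]$. Appendix A contains the proof.

### 4.2 REGULAR LANGUAGE RECOGNITION

**Theorem 2 (Regular language recognition).** *Every deterministic automaton with $N$ states is tracked by a Rose-GDN with at most*

$$\frac{(N-1)(N+4)}2\;<\;2^{N+1}+1$$

*layers, each reaching finitely many memories. Hence Rose-GDN recognizes every regular language. One can take $d_v=1$, $n\le N+1$, $\alpha_t=1$, $\mathbf R_t=\mathbf I$ and $\beta_t\in\{0,1,2\}$ in every layer.*

One layer executes one transposition of each invertible update. In that layer's frame the remaining factors are conjugated, so they are still transpositions, and the next layer can take another. After $N-1$ layers, every update is the identity or misses some state. Two more layers remember the most recently missed state, which is unoccupied and can be dropped. Appendix B contains the proof.

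## 5 RELATED WORKS

**Delta-rule constructions.** Grazzi et al. (2025) realize swaps by reflections and obtain regular languages from the Krohn–Rhodes theorem, using several Householder factors per token. Their two-layer modular counter is an early use of depth in place of extra factors. Siems et al. (2025, Theorem 2) need only one factor per token, by adapting the delayed block simulation of Peng et al. (2025) and using the gate for resets. That proof and its adaptation by Anonymous (2027) are the closest earlier work. The two alternating cells in our Lemma 3 are a minimal form of their circular buffer.

**Constant-depth constructions.** Three or four layers suffice when expansive transitions are allowed (Peng et al., 2025; Merrill et al., 2026; Siems et al., 2026). Siems et al. (2026) also give an exact-real variant that rescales transitions to contractions, so that the stored vector in general takes infinitely many values. These constructions use delayed block simulation as well, and they fall outside the conventions of Section 2.1.

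**Decompositions of automata and groups.** Changes of coordinates such as equation 2 are classical. For groups they go back to Krasner & Kaloujnine (1951). They also appear in proofs of the theorem of Krohn & Rhodes (1965), where permutations are separated from resets. Tracking an unoccupied state comes from the same tradition (Zeiger, 1967; Ginzburg, 1968); see Kern (2016, Lemma 4.3) and Zimmermann (2020, Theorems 6.1 and 6.2). Our proof of Theorem 1 is a condensed form of the known one, which uses rotation counters (Ebrahimi & Memisevic, 2025) and the derived series (Shakerinava et al., 2026; Anonymous, 2027).

The step we have not seen elsewhere is Lemma 2, which removes one transposition per layer. It replaces the whole delayed simulation. It also turns every invertible update into the identity, after which the classical unoccupied-state argument runs directly in two small layers.

## 6 CONCLUDING REMARKS

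Both expressivity theorems for Rose-GDN follow from one substitution. For regular languages, swaps and overwrites suffice, so the result already holds for ungated single-head DeltaNet with $\beta_t\in[0,2]$.

**Limitations and future work.** As in the original theorems, we assume exact arithmetic and arbitrary finite tables between layers, and we make no claim about learning. We have not minimized depth. Inserting the $(N-1)$-component decomposition of Zimmermann (2020, Theorem 6.1) into the longer construction of Anonymous (2027) gives $2N-1$ gated layers. It would be interesting to reach linear depth by changes of frame alone.

## A PROOF OF THEOREM 1

**(i) Finite abelian groups.** Let $a_j(g)$ be the $j$th coordinate of $g$. Use $r$ pairs of cells, each starting at $(1,0)$, and one unused pair, which covers the case $r=0$. On token $x_t$, rotate pair $j$ by $2\pi a_j(x_t)/m_j$. At time $t$ this pair is the unit vector at angle $2\pi a_j(g_t)/m_j$, so reachable memories correspond bijectively to values of $g_t$. Since $\beta_t=0$, the transitions lie in $\mathcal F_n((-1,1])$.

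**(ii) Finite solvable groups.** We induct on $d$. If $d=0$, the group is trivial and needs no layer. Otherwise $G'=[G,G]$ has derived length $d-1$, and $G/G'$ is finite abelian, hence a product of cyclic groups. Let $\pi:G\to G/G'$ be the quotient map. Choose a representative of each coset, with $e$ representing $G'$.

By (i), one layer tracks $\pi(g_t)$. Together with the token it also determines $\pi(g_{t-1})=\pi(x_t)^{-1}\pi(g_t)$. It therefore carries the frame in which $P_t$ is the representative of $\pi(g_t)$, acting by left multiplication. We have $P_0=e$ and

$$\pi(P_t^{-1}x_tP_{t-1})=\pi(g_t)^{-1}\pi(x_t)\pi(g_{t-1})=e,$$

so the new updates lie in $G'$. Lemma 1 with $Y'=G'$ gives at most $1+(d-1)$ layers, all of the kind built in (i). ∎

## B PROOF OF THEOREM 2

Let $\mathcal M(m,\ell)$ be the set of maps $[m]\to[m]$ that are either non-surjective or a product of at most $\ell$ transpositions. This set is closed under conjugation by permutations. Every permutation of $[m]$ is a product of at most $m-1$ transpositions, so $\mathcal M(m,m-1)$ contains all maps. Say that $L$ layers *suffice* for $\mathcal M(m,\ell)$ if, for each $y_0\in[m]$, some $L$-layer network tracks $([m],\mathcal M(m,\ell),y_0)$.

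**Lemma 2 (One layer removes a transposition).** *Let $\ell\ge1$. If $L$ layers suffice for $\mathcal M(m,\ell-1)$, then $L+1$ suffice for $\mathcal M(m,\ell)$.*

*Proof.* For each $f\in\mathcal M(m,\ell)$, fix a transposition or identity $\tau(f)$ with $\tau(f)f\in\mathcal M(m,\ell-1)$. The identity works if $f$ already lies in that set. Otherwise $f$ is a product of $\ell$ transpositions, and the leftmost works. Put $\tau_t=\tau(f_t)$, $P_0=\mathrm{id}$ and $P_t=\tau_tP_{t-1}$.

Start a layer at $(1,2,\dots,m)$. At time $t$ it swaps the cells exchanged by $\tau_t$, or holds if $\tau_t=\mathrm{id}$. The number $i$ then sits in cell $P_t(i)$, and $P_{t-1}=\tau_tP_t$, so the layer carries this frame. The new update

$$f'_t=P_t^{-1}f_tP_{t-1}=P_{t-1}^{-1}(\tau_tf_t)P_{t-1}$$

is a conjugate of $\tau_tf_t$ and so lies in $\mathcal M(m,\ell-1)$. Apply Lemma 1 with $Y'=[m]$. ∎

**Lemma 3 (Two layers remove a state).** *Let $m\ge2$. If $L$ layers suffice for all maps on $[m-1]$, then $L+2$ suffice for $\mathcal M(m,0)$.*

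*Proof.* Call time $t$ *active* if $f_t$ is non-surjective. At all other times $f_t=\mathrm{id}$. Choose $h_0\in[m]\setminus\{y_0\}$. Let $h_t$ be the least point outside the image of $f_t$ at active times, and let $h_t=h_{t-1}$ otherwise. In both cases

$$f_t\big([m]\setminus\{h_{t-1}\}\big)\subseteq[m]\setminus\{h_t\}. \tag{3}$$

Use two layers of two cells each, both holding at inactive times. The first starts at $(1,2)$ and swaps at active times. Write $c_t\in\{1,2\}$ for the content of its first cell. The second starts at $(h_0,h_0)$ and, at active times, overwrites cell $c_t$ with $h_t$, which is then a function of $f_t$.

By induction, cell $c_t$ of the second layer contains $h_t$ at every time $t$. At an active time the other cell, $c_{t-1}$, is untouched and still contains $h_{t-1}$. At an inactive time $h_{t-1}=h_t$. The two layers therefore carry the frame $P_t=(h_t\ m)$.

Since $P_t$ maps $[m-1]$ onto $[m]\setminus\{h_t\}$, equation 3 shows that $f'_t=P_t^{-1}f_tP_{t-1}$ maps $[m-1]$ into itself. Also $P_0^{-1}(y_0)\in[m-1]$, because $y_0\ne h_0$. Apply Lemma 1 with $Y'=[m-1]$. ∎

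**Counting the layers.** A system with one state needs no layer. For $m\ge2$, applying Lemma 2 $m-1$ times and Lemma 3 once reduces all maps on $[m]$ to all maps on $[m-1]$, at a cost of $m+1$ layers. Since $m+1\le2^m$, an $N$-state automaton needs at most

$$\sum_{m=2}^N(m+1)=\frac{(N-1)(N+4)}2<2^{N+1}+1$$

layers. Each layer only holds, swaps or overwrites, and uses at most $N$ cells with entries in $[N]$, plus one unused cell if needed for an even width. This gives the stated parameters and finitely many memories. To recognize a regular language, track an automaton for it and test whether $y_t$ is accepting. The case $t=0$ decides the empty word. ∎

**Remark (Nonzero writes).** The constructions of Anonymous (2027) also keep the write $\beta_t\mathbf v_t\mathbf k_t^\top$ nonzero, although the theorem statements do not ask for it. Ours can do so at the same depth. Give each layer an unrotated spare pair containing $(1,1)$; in Theorem 1 this is the unused pair. Whenever $\beta_t=0$ was used, keep $\mathbf R_t$ and overwrite a spare cell with $1$, so that $1-\beta_t=0\in(-1,1]$. In a swapping layer, store $\mathbf S_t+\mathbf u$ instead of $\mathbf S_t$, where the row $\mathbf u$ has entry $i$ in working cell $i$ and zeros elsewhere. Swap with $\mathbf v=\mathbf u\mathbf k\ne0$. The offset is preserved because $\mathbf u(\mathbf I-2\mathbf k\mathbf k^\top)+2(\mathbf u\mathbf k)\mathbf k^\top=\mathbf u$. The remaining writes have value $h_t\ge1$.
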